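# On the size of the second order correction in a trust region algorithm for nonsmooth optimization

Claude

*Autonomous unpublished manuscript*

We ask whether the correction in Fletcher's trust region algorithm must be small compared with the step that it corrects. Without strict complementarity it need not be. On a problem in three variables that satisfies the other hypotheses of Yuan's superlinear convergence theorem, the algorithm converges only linearly from an open set of initial data. For polyhedral outer functions, positive definiteness of the Lagrangian's quadratic form on the span of the critical cone is the weakest condition on this cone and form that guarantees superlinear convergence. A proximal term in the correction subproblem makes that condition unnecessary: an error bound at a local minimizer then suffices, for every finite convex outer function, even with multipliers taken from the subproblems. The positive results assume a unique multiplier, globally solved subproblems and sufficiently short trial steps.

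*Key words:* Trust Region Algorithms, Nonsmooth Optimization, Second Order Correction, Strict Complementarity.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ be twice continuously differentiable, let $h:\mathbb R^m\to\mathbb R$ be convex, and consider the problem

$$\min_x\ \phi(x)=f(x)+h(c(x)).\tag{1.1}$$

An iteration of the algorithm of Fletcher [5] starts from a point $x$, a multiplier estimate $\lambda$ and a bound $\rho$. Write $A=A(x)$ for the Jacobian of $c$, and put

$$W=\nabla^2f(x)+\sum_i\lambda_i\nabla^2c_i(x),\qquad q(s)=f(x)+\nabla f(x)^Ts+\tfrac12s^TWs .$$

The step $d$ is a global solution of

$$\min_{\|s\|\le\rho}\ \psi(s)=q(s)+h(c(x)+As).\tag{1.2}$$

Here $\|\cdot\|$ is a fixed norm, while $|\cdot|$ will denote the Euclidean norm. With $u=c(x+d)-c(x)-Ad$, the corrected step $s$ is a global solution of

$$\min_{\|s\|\le\rho}\ \hat\psi(s)=q(s)+h(c(x)+As+u)+\mu|s-d|^2 .\tag{1.3}$$

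Thus the correction is $s-d$. Fletcher's algorithm has $\mu=0$, and we allow any constant $\mu\ge0$. The predicted reduction is $\Delta=\psi(0)-\psi(d)$, and three ratios are used:

$$r=\frac{\phi(x)-\phi(x+d)}{\Delta},\qquad r_e=r+\frac{\hat\psi(d)-\hat\psi(s)}{\Delta},\qquad \hat r=\frac{\phi(x)-\phi(x+s)}{\Delta}.\tag{1.4}$$

For $\mu=0$ the following is a condensed form of the iteration stated by Yuan [13].

**Algorithm**

*Step 1.* Compute $d$ and $r$, and put $(p,R)=(d,r)$. If $r>0.75$, go to Step 4.

*Step 2.* Compute $s$ and $r_e$. If $r\ge0.25$, end the iteration with $x^+=x+d$, taking $\rho^+=2\rho$ if $r_e\in[0.9,1.1]$ and $\rho^+=\rho$ otherwise.

*Step 3.* If $r_e\in[0.75,1.25]$, put $(p,R)=(s,\hat r)$.

*Step 4.* Put $x^+=x+p$ if $R>0$, and $x^+=x$ otherwise. If $R<0.25$, put $\rho^+=\alpha\|p\|$ for some $\alpha\in[0.1,0.5]$. If $R>0.75$ and $\|p\|=\rho$, put $\rho^+=4\rho$ when $R>0.9$ and $\rho^+=2\rho$ when $R\le0.9$. In the remaining cases put $\rho^+=\rho$.

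We set $s=d$ when Step 2 is skipped, and a superscript $(k)$ indicates the iteration number. An iteration is called *poor* if it ends with $R<0.25$. Every other iteration accepts a step and has $\rho^+\ge\rho$.

Throughout, $x^*$ is a point with exactly one multiplier, that is, exactly one vector $\lambda^*$ such that

$$\lambda^*\in\partial h(c(x^*)),\qquad \nabla f(x^*)+A^{*T}\lambda^*=0,\tag{1.5}$$

where $A^*=A(x^*)$. Uniqueness is automatic if $A^*$ has rank $m$. Let $W^*$ be the value of $W$ at $(x^*,\lambda^*)$, let $\phi^*=\phi(x^*)$, and let $G^*=\{z:\phi'(x^*;z)=0\}$ be the critical cone. The usual second order sufficiency condition is

$$z^TW^*z>0\quad\text{for all nonzero } z\in G^*,\tag{1.6}$$

and its strong form, of the kind used by Robinson [8], is

$$z^TW^*z>0\quad\text{for all nonzero } z\in\operatorname{span}G^*.\tag{1.7}$$

Without corrections, convergence can be merely linear [12]. With them, Yuan [13] proves superlinear convergence when $h$ is polyhedral, $f$ and $c$ are $C^3$, $A^*$ has rank $m$, $\lambda^{(k)}\to\lambda^*$, and both (1.6) and strict complementarity hold. A central step of his proof is that $s-d=o(|d|)$ whenever the correction is needed.

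This property is not built into the algorithm. A least-norm correction, such as that of Mayne and Polak [6], is short by construction, but (1.3) is solved afresh over the whole trust region. We therefore ask: *when is Fletcher's correction small, and what becomes of the algorithm when it is not?*

The theory of the iteration without a trust region suggests that (1.6) should be enough. The quadratic convergence theorems of Womersley [11] and of Burke and Engle [2] use strict complementarity. However, Bonnans [1] needs only second order sufficiency and a unique multiplier in nonlinear programming, and Sarabi [10] extends this to piecewise linear-quadratic $h$. Mohammadi, Mordukhovich and Sarabi [7] treat parabolically regular constraints, with an additional calmness condition on the multipliers.

We show that (1.6) is not enough for Fletcher's algorithm (Theorem 2.6), and that (1.7) is the right replacement (Theorems 2.4 and 2.7). For any $\mu>0$, on the other hand, a condition weaker than (1.6) suffices. Theorem 2.4 assumes nothing about $h$ beyond convexity and finiteness. It also covers multipliers taken from the subproblems, whose convergence is left open in [13], although for $\mu=0$ we then need a small change to Step 4.

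Section 2 contains the statements of the lemmas and the proofs of the theorems. The lemmas are proved in the Appendix.

## 2. The results

Write $\partial\phi(x)=\nabla f(x)+A(x)^T\partial h(c(x))$. Recall that $F_j$ *epi-converges* to $F$ if, for each $z$, we have $\liminf F_j(z_j)\ge F(z)$ for all sequences $z_j\to z$, and $F_j(z_j)\to F(z)$ for some such sequence. Let $\mathcal Q$ be the set of all epi-limits of the functions

$$z\mapsto t_j^{-2}[\phi(x^*+t_jz)-\phi^*],\qquad t_j\to0^+ .$$

For general $h$ we replace (1.6) and (1.7) by two weaker conditions, which take the curvature of $h$ into account.

**(E)** $x^*$ is a local minimizer of $\phi$, and there is $\kappa$ such that $|x-x^*|\le\kappa\operatorname{dist}(0,\partial\phi(x))$ for all $x$ near $x^*$.

**(S)** Every $Q\in\mathcal Q$ is strictly convex on its domain.

**Lemma 2.1.** *Condition (1.7) implies (S). Condition (E) follows from (S), from (1.6), and also from quadratic growth of $\phi$ at $x^*$ when $\mathcal Q$ has only one member. If $h$ is polyhedral, then (E) is equivalent to (1.6), and (S) is equivalent to (1.7).*

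The link between quadratic growth and (E) is known; see [3]. The next lemma takes the place of Lemmas 2.1 and 2.2 of [13]. It is proved by a proximal argument of the kind used in [4].

**Lemma 2.2.** *Assume (E), and let $\lambda$ range over a bounded set. There is $c_1>0$ such that, for all $x\ne x^*$ near $x^*$ and all $\rho>0$,*

$$\phi(x)-\phi^*\ge c_1|x-x^*|^2,\qquad \Delta\ge c_1[\phi(x)-\phi^*]\min\Big\{1,\frac{\rho}{|x-x^*|}\Big\}.\tag{2.1}$$

A *multiplier* of (1.3) is a vector $\nu\in\partial h(c(x)+As+u)$ such that

$$-[\nabla q(s)+2\mu(s-d)+A^T\nu]$$

is an outward normal to the trust region at $s$ (possibly zero). For (1.2), take $u=0$ and $s=d$ in this definition.

**Lemma 2.3.** *Assume (E). Consider any sequence of single iterations, not necessarily from one run, along which $x\ne x^*$, $x\to x^*$, $d\to0$, $s\to0$ and $\lambda$ is bounded.*

1. *If $r<0.25$ throughout, then $\phi(x)-\phi^*=O(|d|^2)$. If also $\mu>0$, then $s-d=o(|d|)$.*
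2. *If $\phi(x)-\phi^*=o(\rho)$, then the multipliers of the subproblems that are solved tend to $\lambda^*$.*
3. *If $\lambda\to\lambda^*$, then $|d|+|s|=O(|x-x^*|)$. If also $|x-x^*|=o(\rho)$, then $x+d-x^*=o(|x-x^*|)$.*
4. *If $\lambda\to\lambda^*$ and $r<0.25$ throughout, then $r_e\to1$. If also $\mu>0$ or (S) holds, then $s-d=o(|d|)$ and $\hat r\to1$.*

We consider two assumptions on the multiplier estimates. The first is Yuan's, and the second uses Fletcher's rule.

**(M1)** $\lambda^{(k)}\to\lambda^*$.

**(M2)** If no step is accepted, then $\lambda^{(k+1)}=\lambda^{(k)}$. Otherwise $\lambda^{(k+1)}$ is a multiplier of either subproblem solved on iteration $k$. When $\mu=0$, Step 4 uses $\alpha\|d\|$ in place of $\alpha\|p\|$.

**Theorem 2.4.** *Suppose that $\mu>0$ and (E) holds, or that $\mu=0$ and (S) holds. There is $\delta>0$ with the following property. Let a run satisfy (M1) or (M2), let $x^*$ be an accumulation point of its iterates $x^{(k)}\ne x^*$, and let $|d^{(k)}|,|s^{(k)}|\le\delta$ for all large $k$. Then only finitely many iterations are poor, the trust region bound is eventually inactive, $(x^{(k)},\lambda^{(k)})\to(x^*,\lambda^*)$, and*

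$$|x^{(k+1)}-x^*|=o(|x^{(k)}-x^*|).\tag{2.2}$$

**Proof.** By Lemma 2.1, (E) holds in both cases. Let $\Lambda$ be a bounded set that contains all subproblem multipliers arising when $|x-x^*|,|d|,|s|\le1$. Arguing by contradiction, we obtain from Lemma 2.3 constants $C$ and $1\ge\varepsilon\ge\eta\ge\delta>0$ with these properties.

(a) If $|x-x^*|,|d|,|s|,|\lambda-\lambda^*|\le\varepsilon$, then $|d|+|s|\le C|x-x^*|$ and the iteration is not poor. This comes from parts 3 and 4.

(b) If $|x-x^*|,|d|,|s|\le\eta$, $\lambda\in\Lambda$ and $\phi(x)-\phi^*\le\eta\rho$, then the subproblem multipliers are within $\varepsilon$ of $\lambda^*$. This comes from part 2.

(c) Under (M2), if $|x-x^*|,|d|,|s|\le\delta$, $\lambda\in\Lambda$ and the iteration is poor, then $\phi(x)-\phi^*\le\eta\rho^+$. This comes from part 1, which together with (M2) gives $|d|=O(\rho^+)$.

Reduce $\delta$ so that the first inequality of (2.1) holds for $|x-x^*|\le2\delta$. The values $\phi(x^{(k)})$ decrease to $\phi^*$, and late steps have length at most $\delta$. That inequality therefore traps the iterates near $x^*$ and gives $x^{(k)}\to x^*$.

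Under (M2), infinitely many steps are accepted, so $\lambda^{(k)}\in\Lambda$ for large $k$. We claim that

$$\phi(x^{(k)})-\phi^*\le\eta\rho^{(k)}\tag{2.3}$$

for all large $k$. By (c), it holds after every late poor iteration, and the other iterations preserve it. If there are no late poor iterations, it holds because $\rho^{(k)}$ is eventually nondecreasing. This proves the claim, and (b) gives $|\lambda^{(k)}-\lambda^*|\le\varepsilon$ from the next accepted step onwards. The same bound holds eventually under (M1).

By (a), the poor iterations are finite in number and $d^{(k)},s^{(k)}\to0$. Hence $\rho^{(k)}$ is bounded away from zero and the bound becomes inactive. Part 2 of Lemma 2.3 now gives $\lambda^{(k)}\to\lambda^*$ under (M2) as well.

Part 3 yields (2.2) on the iterations that accept $d$. The iterations that accept $s$ have $r<0.25$, so parts 3 and 4 yield (2.2) on them too. □

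The proof is unchanged if the increases of $\rho$ are capped at a fixed level, and a sufficiently low cap enforces the condition on the trial steps.

We turn to the failure of the algorithm when $\mu=0$. Let $K=\{z\in\mathbb R^l:Bz\le0\}$, let $H$ be a symmetric matrix, and put $b(z)=\sum_i[(Bz)_i]_+$, where $[a]_+=\max(a,0)$. With $n=m=l+1$, $x=(z,y)$ and $\beta>0$, define

$$\begin{aligned}f(x)&=\tfrac12z^THz+z_2\big(y+(1+\beta)z_1^2\big),\\ c(x)&=(z,\ y+z_1^2+2z_2^2),\\ h(z,w)&=b(z)+100|w|.\end{aligned}\tag{2.4}$$

At $x^*=0$ we have $A^*=I$, $\lambda^*=0$ and $G^*=K\times\{0\}$. The quadratic form of $W^*$ on $\mathbb R^l\times\{0\}$ is that of $H$. Only the last component $\lambda_n$ of $\lambda$ affects $W$.

Let $e_1$ be the first coordinate vector, and suppose that $e_1\in K$ and $H_{11}=1$. We use norms $\|(z,y)\|=\max\{N(z),|y|\}$, where $N$ is a norm with $N\ge\|\cdot\|_\infty$ and $N(e_1)=1$.

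**Lemma 2.5.** *In this setting let $\mu=0$, $\lambda_n=0$, $x=(te_1,y)$ and $\sigma=c_n(x)$, where*

$$0<t\le0.1,\qquad|\sigma|\le t^2/400,\qquad t/2000\le\rho\le t/4.\tag{2.5}$$

*For $0\le\theta\le\rho^2$, every solution (respectively, stationary point) of the subproblem with shift $u=(0,\theta)$ is determined by its first $l$ components $\zeta$. These form a minimizer (respectively, stationary point) of*

$$V_\theta(\zeta)=\tfrac12(te_1+\zeta)^TH(te_1+\zeta)+b(te_1+\zeta)+\zeta_2\,[\beta t(t+2\zeta_1)-\theta]$$

*on $N(\zeta)\le\rho$, and the last multiplier is $-\zeta_2$. If (1.2) gives $\zeta=-\rho e_1$, then (1.3) has $\theta=c_n(x+d)=\rho^2$, and*

$$\Delta=100|\sigma|+t\rho-\tfrac12\rho^2,\qquad r=1-100\rho^2/\Delta,\qquad1\le r_e\le1.1.\tag{2.6}$$

*If (1.3) then gives $\hat\zeta$, we have $c_n(x+s)=\hat\zeta_1^2+2\hat\zeta_2^2-\rho^2$.*

**Theorem 2.6.** *Let $\beta=10^{-6}$, and consider the following instance of (2.4):*

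$$\phi(x)=\tfrac12x_1^2+x_2\big(x_3+(1+\beta)x_1^2\big)+[x_2-x_1]_++[-x_2]_++100\,|x_3+x_1^2+2x_2^2| .$$

*At $x^*=0$ it has $A^*=I$ and satisfies (1.6). Apply the algorithm with $\mu=0$, the infinity norm, any values of $\alpha$ in $[0.1,0.5]$, and any one of these multiplier estimates:*

- *the exact multiplier $\lambda^*$;*
- *the minimizer of $|\nabla f(x)+A(x)^T\lambda|$;*
- *the multiplier of the subproblem that supplied the latest accepted step, starting from $\lambda^*$.*

*There is an open set of initial pairs $(x^{(1)},\rho^{(1)})$, with members for which $x^{(1)}$ is arbitrarily close to $x^*$, on which $(x^{(k)},\lambda^{(k)})\to(x^*,\lambda^*)$, the bound is active on every iteration, and*

$$\|x^{(k+1)}-x^*\|_\infty\ge\tfrac{20}{21}\|x^{(k)}-x^*\|_\infty\quad\text{for all }k.$$

*From the second iteration onwards, each subproblem that is solved has only one stationary point.*

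**Proof.** Here $H=\operatorname{diag}(1,0)$ and $K=\{0\le z_2\le z_1\}$, so (1.6) holds.

We show that an iteration preserves the hypotheses of Lemma 2.5. On the trust region,

$$V_\theta(\zeta)=\tfrac12(t+\zeta_1)^2+[-\zeta_2]_++\zeta_2[\beta t(t+2\zeta_1)-\theta].$$

The derivative in $\zeta_1$ is positive, so a stationary point has $\zeta_1=-\rho$. Put $a=\beta t(t-2\rho)\in(0,1)$. Stationarity in $\zeta_2$ gives $\zeta_2=0$ if $\theta<a$, and $\zeta_2=\rho$ if $\theta>a$. In particular (1.2) gives $\zeta=-\rho e_1$, so (2.6) applies and $\Delta\ge\frac78t\rho$.

If (1.3) is solved, then $r\le0.75$, so $\rho>t/500$ and $\theta=\rho^2>a$. Hence $\hat\zeta=(-\rho,\rho)$, and the correction is as long as the step. We find that $c_3(x+s)=2\rho^2$ and $f(x+s)\ge\frac12(t-\rho)^2=\psi(d)$. Therefore

$$\hat r\le1-200\rho^2/\Delta=2r-1.$$

Suppose that $r<0.25$. By (2.6), Step 3 selects $s$, and it is rejected because $\hat r<0$. Also (2.6) gives $\rho>t/200$, so $\rho^+=\alpha\rho$ satisfies (2.5). At most six such iterations can be consecutive.

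Suppose instead that $r\ge0.25$, so that $d$ is accepted. By (2.5) and (2.6),

$$100\rho^2\le\tfrac34\big(\tfrac14t^2+t\rho\big),$$

which implies $\rho<t/21$. Thus $t^+=t-\rho>\frac{20}{21}t$ and $\rho<t^+/20$. Since $\sigma^+=\rho^2$ and $\rho\le\rho^+\le4\rho$, conditions (2.5) hold again.

In both cases $x_2$ remains zero. All three rules give $\lambda_3=0$, the least squares value being $-x_2$. Each accepted step reduces $t$ by at least $t/2000$, and $\|x\|_\infty=t$, so $x^{(k)}\to0$. The multiplier of (1.2) is $(0,-a,0)$, so all three estimates tend to zero. This proves the conclusions for every start that satisfies the hypotheses of Lemma 2.5.

To obtain an open set, take $0<t<0.1$, $x=(t,0,-t^2)$ and $\rho=t/1000$. Then $r>0.75$. The unique solution of (1.2) lies on the face $d_1=-\rho$ and on the kinks of the last two terms of the model. The multiplier of this face is positive, and the multipliers $-a$ and $0$ of the kinks are interior to $[-1,0]$ and $[-100,100]$.

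These multipliers are uniquely determined, so the face and the two kinks remain active for all nearby data. For such data the first step is accepted, and it gives $x_2=0$ and $\lambda_3=0$. Conditions (2.5) then hold by continuity. □

The next theorem shows that linear convergence can occur for every cone and form that violate (1.7).

**Theorem 2.7.** *Let $K$ be a polyhedral cone that spans $\mathbb R^l$, and let the quadratic form of $H$ be positive on $K\setminus\{0\}$ but not positive definite. In suitable coordinates, take problem (2.4) with $\beta=1/50$. There is a polyhedral norm for which the algorithm with $\mu=0$, $\lambda^{(k)}=\lambda^*$ and $\alpha=4/17$ converges only linearly, from suitable initial data with $x^{(1)}$ arbitrarily close to $x^*$.*

**Proof.** Choose the first basis vector in the interior of $K$, scaled so that $H_{11}=1$. Diagonalize the form on the $H$-orthogonal complement of this vector, where it is not positive definite. After shortening the other basis vectors, we have

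$$H=\operatorname{diag}(1,-\epsilon,\epsilon_3,\dots,\epsilon_l),\qquad0\le\epsilon\le1,\quad|\epsilon_i|\le1,$$

and $K$ contains every $z$ with $|z_i|\le z_1$ for all $i$. Define $\tau\in[0,\frac12]$ by $\epsilon=6\tau+\tau^2$, and let

$$N(\zeta)=|\zeta_1+(1-\tau)\zeta_2|+\sum_{i\ge2}|\zeta_i| .$$

Assume (2.5) and $N(\zeta)\le\rho$. Then $b(te_1+\zeta)=0$ and

$$Y:=\zeta_1+\rho-\tau|\zeta_2|\ \ge\ [-\zeta_2]_++\sum_{i\ge3}|\zeta_i| .$$

Moreover,

$$\tfrac12(t+\zeta_1)^2-\tfrac12\epsilon\zeta_2^2-\tfrac12(t-\rho)^2\ \ge\ (t-\rho)Y+\tau|\zeta_2|(t-\rho-3|\zeta_2|)\ \ge\ \tfrac34tY .$$

Put $a=\beta t(t+2\zeta_1)-\theta$, so that $|a|\le t/8$. The sum of $\frac12\sum_{i\ge3}\epsilon_i\zeta_i^2$ and $-a[-\zeta_2]_+$ is at least $-tY/8$. Hence

$$V_\theta(\zeta)-V_\theta(-\rho e_1)\ \ge\ \tfrac12tY+a[\zeta_2]_+ .\tag{2.7}$$

If $\theta<t^2/100$, then $a>0$, and $-\rho e_1$ is the unique minimizer. This applies to (1.2), so (2.6) holds.

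Start from $x=(te_1,-t^2)$ and $\rho=t/4$, where $0<t\le0.1$. Then $r<0$ and $\theta=t^2/16$. For $\zeta_2\le0$ the right side of (2.7) is nonnegative. For $\zeta_2\ge0$ it is at least

$$\tfrac12tY+\zeta_2[\beta t(t-2\rho+2\tau\zeta_2)-\theta].$$

The second term decreases strictly on $[0,\rho]$, because its derivative is at most $\beta t^2-\theta<0$. All these inequalities are equalities at

$$\hat\zeta=(-(1-\tau)\rho,\ \rho,\ 0,\dots,0),$$

where $Y=0$. So $\hat\zeta$ is the unique minimizer. It gives $c_n(x+s)\ge\rho^2$ and $f(x+s)\ge-\rho^3$, whence $\phi(x+s)>\frac12t^2=\phi(x)$. The step is rejected and the bound becomes $t/17$.

On the next iteration $r<0$ again, but $\theta=t^2/289$, so $\hat\zeta=-\rho e_1$. Then $c_n(x+s)=0$ and $\hat r=1$. The corrected step is accepted, with $t^+=16t/17$ and $\rho^+=4t/17=t^+/4$. We have returned to the starting configuration, so $t$ is multiplied by $16/17$ every two iterations. □

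## 3. Discussion

For polyhedral $h$, Theorems 2.4 and 2.7 determine exactly which pairs, consisting of a critical cone and a quadratic form on its span that satisfies (1.6), guarantee superlinear convergence of Fletcher's algorithm for all norms and all admissible $\alpha$. Under the remaining hypotheses of Theorem 2.4, they are the pairs that satisfy (1.7).

Strict complementarity makes $G^*$ a subspace, so the distinction between (1.6) and (1.7) does not arise in [13]. The two conditions also agree when $G^*$ is half of a subspace. This is why the example in Theorem 2.6 has two degenerate kinks.

The cause of the failure is that, to second order, (1.2) and (1.3) with $\mu=0$ are the same problem. If this limiting problem has several solutions, then higher order terms may select a different one in each subproblem. The curvature of $c$ is then compensated along $d$, while the step is taken along $s$. The ratio $r_e$ gives no warning, since it tends to one by Lemma 2.3(4). A positive $\mu$ breaks the tie in favour of $d$, and (1.3) remains a quadratic program when $h$ and the norm are polyhedral.

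Theorem 2.4 has some limitations. Unlike [2, 7, 10], it does not allow $h$ to take infinite values, and it gives a rate for the primal iterates only. The bound $\delta$ excludes distant solutions of nonconvex subproblems; the Taylor expansions in the proof of Lemma 2.3 of [13] also require small trial steps. We have not determined whether the change to Step 4 in (M2) is necessary when $\mu=0$.

## Appendix – Proofs of the lemmas

Replace $f$ by $f+\lambda^{*T}c$, replace $h$ by $h-\lambda^{*T}(\cdot)$, and subtract $\lambda^*$ from all multipliers. This leaves $\phi$, $W$ and $\psi$ unchanged, and alters $\hat\psi$ by a constant. After translations we may therefore assume that

$$x^*=0,\quad\lambda^*=0,\quad f(0)=0,\quad\nabla f(0)=0,\quad c(0)=0,\quad h\ge h(0)=0 .$$

Uniqueness of the multiplier now says that $\partial h(0)\cap\ker A^{*T}=\{0\}$.

Let $L$ be a Lipschitz constant of $h$ near $0$. Convexity of $h$ and Taylor's theorem give a constant $C_0>0$ such that, for $x$ and $x'$ near $0$,

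$$\phi(x')\ge\phi(x)+v^T(x'-x)-C_0|x'-x|^2,\qquad v\in\partial\phi(x).\tag{A.1}$$

Also, (1.4) and $\hat\psi(d)=q(d)+h(c(x+d))$ give

$$(r_e-1)\Delta=\psi(d)-\hat\psi(s)+q(d)-f(x+d).\tag{A.2}$$

We omit the index of a sequence where no confusion can arise. Every sequence $t\to0^+$ has a subsequence along which the functions $t^{-2}h(tA^*z)$ epi-converge, and the limit $\Gamma$ is convex [9, Theorems 7.6 and 7.17]. Clearly $\Gamma\ge0$ and $\Gamma(0)=0$. The following fact replaces the identification of an active set.

**Lemma A.1.** *Along such a subsequence, let maps $v_j:\mathbb R^n\to\mathbb R^m$ converge uniformly on bounded sets to a continuous map $v$. Then $t_j^{-2}h(t_jA^*z+t_j^2v_j(z))$ also epi-converges to $\Gamma$.*

**Proof.** Let $z$, $a$ and $a'$ be bounded sequences for which $\gamma=t^{-2}h(tA^*z+t^2a)$ is bounded. We claim that there is a sequence $\zeta\to0$ with

$$t^{-2}h\big(tA^*(z+\zeta)+t^2a'\big)\le\gamma+o(1).\tag{A.3}$$

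Let $\zeta$ minimize the sum of the left side and $|\zeta|^2/(2t)$. Comparison with $\zeta=0$ gives $|\zeta|^2=O(t)$, because $h\ge0$. By optimality, $h$ has a subgradient $\nu$ at $tA^*(z+\zeta)+t^2a'$ with $A^{*T}\nu=-\zeta$.

These subgradients are bounded, and their cluster points lie in $\partial h(0)\cap\ker A^{*T}$. Hence $\nu\to0$. The subgradient inequality gives

$$\gamma\ \ge\ t^{-2}h\big(tA^*(z+\zeta)+t^2a'\big)+t^{-1}|\zeta|^2+\nu^T(a-a'),$$

which proves (A.3).

For the lower bound in the definition of epi-convergence, let $z_j\to z$. If the lower limit is finite, apply (A.3) with $a=v_j(z_j)$ and $a'=0$ along a subsequence that attains it.

For the upper bound, let $\Gamma(z)<\infty$, and take $z_j\to z$ with $t_j^{-2}h(t_jA^*z_j)\to\Gamma(z)$. Apply (A.3) with $a=0$ and $a'=v(z)$. Replacing $v(z)$ by $v_j(z_j+\zeta_j)$ changes the left side by $o(1)$, since $h$ is locally Lipschitz. □

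Taylor's theorem and Lemma A.1 show that the members of $\mathcal Q$ are exactly the functions

$$Q(z)=\tfrac12z^TW^*z+\Gamma(z).\tag{A.4}$$

**Proof of Lemma 2.2.** Let $U$ be a small closed ball about $0$ on which $\phi\ge0$ and (A.1) holds. Choose $M\ge2C_0$ so that

$$\psi(s)\le P(s):=\phi(x+s)+M|s|^2$$

whenever $x$ and $x+s$ lie in $U$. By (A.1), $P$ is convex on $U-x$. Let $\bar s$ minimize it there, and put $D=P(0)-P(\bar s)$.

From $P(\bar s)\le P(-x)=M|x|^2$ we get

$$|\bar s|\le|x|,\qquad \phi(x)\le D+M|x|^2 .$$

For small $x$ the point $x+\bar s$ is therefore interior to $U$, and $-2M\bar s\in\partial\phi(x+\bar s)$. Condition (E) gives $|x|\le(1+2\kappa M)|\bar s|$, and (A.1) gives $D\ge\frac12M|\bar s|^2$. Consequently $|x|^2=O(D)$ and $\phi(x)=O(D)$.

The first part of (2.1) follows because $\phi(x)\ge D$. The second follows from $\psi(\tau\bar s)\le P(\tau\bar s)\le\phi(x)-\tau D$, with $\tau=\min\{1,\rho/\|\bar s\|\}$. □

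**Proof of Lemma 2.1.** We have $t^{-2}h(tA^*z)\ge t^{-1}\phi'(0;z)\ge0$, so $\Gamma=+\infty$ outside $G^*$. By (A.4), condition (1.7) implies (S).

If $h$ is polyhedral, the first inequality is an equality for bounded $z$ and small $t$, so $\Gamma=0$ on $G^*$. In that case (S) implies (1.7), and (E) implies (1.6) by Lemma 2.2.

Each of the three proposed sufficient conditions for (E) gives

$$Q(e)>0,\qquad Q(\tau e)\le\tau Q(e)\qquad(Q\in\mathcal Q,\ 0\ne e\in\operatorname{dom}Q,\ 0<\tau<1).\tag{A.5}$$

Under (1.6) this follows from (A.4). Under (S), convexity and the bound $Q(z)\ge-O(|z|^2)$ show that $0$ minimizes $Q$, and strict convexity makes it the only minimizer. In the third case $Q$ is positive away from $0$ and positively homogeneous of degree two.

If $x^*$ were not a local minimizer, scaling points $x\to0$ with $\phi(x)<0$ by $t=|x|$ would give $Q(e)\le0$ for a unit vector $e$, contrary to (A.5).

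If the error bound failed, there would be a sequence $x\to0$ with subgradients $v=o(|x|)$. Put $t=|x|$, and pass to a subsequence along which $x/t\to e$ and an epi-limit $Q$ exists. Then (A.1) yields

$$Q(z)\ge Q(e)-C_0|z-e|^2\quad\text{for all }z.$$

Taking $z=0$ shows that $Q(e)$ is finite. Taking $z=\tau e$ and using (A.5) gives $Q(e)\le C_0(1-\tau)$. Letting $\tau\to1$ contradicts $Q(e)>0$. □

**Proof of Lemma 2.3.** It suffices to prove each assertion along a further subsequence of an arbitrary subsequence, so we pass to subsequences freely.

*The limiting subproblems.* Let $t\to0^+$ be a scale such that $x,d=O(t)$ and $\rho/t$ is bounded away from zero. We may assume that the limit (A.4) exists and that

$$x/t\to e,\qquad(x+d)/t\to\bar z,\qquad\rho/t\to\varrho\in(0,\infty],\qquad W-W^*\to E .$$

By Lemma 2.2, $Q(z)\ge c_1|z|^2$. Taylor's theorem gives, uniformly for bounded $z$,

$$t^{-2}q(tz-x)\to\tfrac12z^TW^*z+\tfrac12(z-e)^TE(z-e),$$

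$$c(x)+A(tz-x)=tA^*z+t^2\big(\tfrac12c''(0)[e,e]+c''(0)[e,z-e]+o(1)\big).$$

Also $u/t^2$ converges. By Lemma A.1, the functions $t^{-2}\psi(tz-x)$ and $t^{-2}\hat\psi(tz-x)$ epi-converge respectively to

$$\Psi(z)=Q(z)+\tfrac12(z-e)^TE(z-e),\qquad\hat\Psi(z)=\Psi(z)+\mu|z-\bar z|^2 .\tag{A.6}$$

Let $\mathcal B=\{z:\|z-e\|\le\varrho\}$, and suppose that $Q(e)<\infty$ or $\varrho=\infty$. We claim that

$$t^{-2}\psi(d)\to\Psi(\bar z)=\min_{\mathcal B}\Psi .\tag{A.7}$$

Indeed, $\liminf t^{-2}\psi(d)\ge\Psi(\bar z)$. If $z$ is interior to $\mathcal B$, every sequence tending to $z$ eventually corresponds to feasible steps, so $\limsup t^{-2}\psi(d)\le\Psi(z)$. This inequality extends to boundary points $z$ by approaching them along the segment from $e$, because $\Gamma$ is convex and $\Gamma(e)<\infty$. This proves (A.7).

In the same way, if (1.3) is solved and $(x+s)/t\to\hat z$, then

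$$t^{-2}\hat\psi(s)\to\hat\Psi(\hat z)=\min_{\mathcal B}\hat\Psi=\Psi(\bar z).\tag{A.8}$$

When $\mu>0$, relations (A.6)–(A.8) force $\hat z=\bar z$.

*Part 1.* Since $r<0.25$,

$$\tfrac34\Delta<\phi(x+d)-\psi(d)=O(|d|^2).$$

By (2.1), $|x|\min\{|x|,\rho\}=O(|d|^2)$. As $\rho\ge\|d\|$, it follows that $x=O(|d|)$. Using (2.1) again,

$$c_1|x|^2\le\phi(x)=O(\Delta)=O(|d|^2).\tag{A.9}$$

Now let $\mu>0$. From $\hat\psi(s)\le\hat\psi(d)$ and $\psi(d)\le\psi(s)$ we obtain

$$\mu|s-d|^2\le2L|u|=O(|d|^2).$$

Take $t=|d|$. Then $(x+s)/t$ is bounded, and $Q(e)<\infty$ by (A.9). Hence $\hat z=\bar z$, which means that $s-d=o(|d|)$.

*Part 2.* Let $\nu$ be a multiplier of (1.3). The same argument applies to (1.2), with $u=0$ and $s=d$. Put

$$\omega=\nabla q(s)+2\mu(s-d),\qquad\pi=-\omega-A^T\nu,$$

and note that $\omega\to0$. Let $\|\cdot\|_*$ be the dual norm. Normality of $\pi$, the subgradient inequality and $h\ge0$ give

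$$\rho\|\pi\|_*=\pi^Ts\le|\omega||s|+h(c(x)+u)\le|\omega||s|+h(c(x))+L|u| .$$

By (2.1), $h(c(x))=\phi(x)+O(|x|^2)=O(\phi(x))=o(\rho)$. Also $|u|=O(|d|^2)=o(\rho)$. Thus $\pi\to0$, and so $A^T\nu\to0$. Every cluster point of the bounded sequence $\nu$ lies in $\partial h(0)\cap\ker A^{*T}$, whence $\nu\to0$.

*Part 3.* Now $E=0$ and $\Psi=Q$. Suppose that $x=o(|d|)$ along a subsequence, and take $t=|d|$. Then $e=0$, and by (A.7) the unit vector $\bar z$ minimizes $Q$ on a set that contains $0$. This is impossible, so $d=O(|x|)$.

If $x=o(|s|)$ along a subsequence, take $t=|s|$. Then $e=\bar z=0$ and $|\hat z|=1$, which contradicts (A.8). So $s=O(|x|)$.

Finally, if $|x|=o(\rho)$, take $t=|x|$. Then $\varrho=\infty$, and (A.7) gives $\bar z=0$, as required.

*Part 4.* Take $t=|d|$. By (A.9) and part 3, we have $x,s=O(t)$ and $Q(e)<\infty$, and $\Delta/t^2$ is bounded away from zero. Relations (A.7) and (A.8) give

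$$\hat\psi(s)=\psi(d)+o(t^2).$$

Since $\lambda\to0$, we also have $q(d)-f(x+d)=o(t^2)$. Hence (A.2) gives $r_e\to1$.

If $\mu>0$, then $\hat z=\bar z$. If $\mu=0$ and (S) holds, the same is true, because both points minimize the strictly convex function $Q$ on $\mathcal B$. In either case $s-d=o(t)$, and therefore

$$c(x+s)-[c(x)+As+u]=c(x+s)-c(x+d)-A(s-d)=O(t|s-d|)=o(t^2).$$

Together with $q(s)-f(x+s)=o(t^2)$, this gives $\phi(x+s)=\hat\psi(s)+o(t^2)=\psi(d)+o(t^2)$. Thus $\hat r\to1$. □

**Proof of Lemma 2.5.** Write a step as $(\zeta,\xi)$, and let $w=\sigma+2t\zeta_1+\xi$ be the linearized value of $c_n$. The objective of the subproblem is

$$\tfrac12(te_1+\zeta)^TH(te_1+\zeta)+b(te_1+\zeta)+\zeta_2[w+\beta t(t+2\zeta_1)]+100|w+\theta| .$$

By (2.5),

$$|\sigma|+2t\rho+\theta\le7.25\,t\rho<\rho .$$

So, for every feasible $\zeta$, the value of $\xi$ that gives $w=-\theta$ lies strictly inside $[-\rho,\rho]$. Since $|\zeta_2|<100$, moving $\xi$ towards that value is a descent direction at any other point. Every stationary point therefore has $w=-\theta$, and substitution gives $V_\theta$. Stationarity in $\xi$ shows that the last multiplier is $-\zeta_2$.

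The true value of $c_n$ after such a step is $\zeta_1^2+2\zeta_2^2-\theta$, which gives both formulas for $c_n$. If (1.2) gives $\zeta=-\rho e_1$, then

$$\psi(d)=q(d)=f(x+d)=\tfrac12(t-\rho)^2,\qquad\phi(x)=\tfrac12t^2+100|\sigma| .$$

The expressions for $\Delta$ and $r$ follow. Finally, $V_\theta=V_0-\theta\zeta_2$ with $\theta=\rho^2$, so $\psi(d)-\rho^3\le\hat\psi(s)\le\psi(d)$. By (A.2), $1\le r_e\le1+\rho^3/\Delta\le1.1$. □
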